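# When Strategyproofness Forces Priority Rationing under Price Rigidities

Claude

*Autonomous unpublished manuscript*

## Abstract

When price ceilings prevent a market from clearing, the seller must ration, and the notion of constrained Walrasian equilibrium leaves open who is to be rationed. We show that incentives largely settle this question. We consider unit-demand buyers with quasi-linear utilities and at least three items. Every item has a price interval of positive length and is worth more than its lowest price to every buyer. We prove that each deterministic strategyproof equilibrium mechanism determines a fixed priority order for every item with a ceiling. Outside finitely many hyperplanes of valuations, the mechanism coincides with the ascending auction that rations by these orders, provided that the auction leaves two prices below their ceilings. The proviso is unnecessary if two items have no ceiling or if buyers do not outnumber items, and it cannot be dropped in general. No fairness, efficiency, monotonicity or non-bossiness axiom is assumed.

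## 1 Introduction

Public housing and other indivisible resources are often sold at prices confined to prescribed intervals. If an item is still over-demanded at its highest price, some buyers must be refused. Deciding whom to refuse is the main design problem in such a market.

Talman and Yang [2008], following Drèze [1975], describe the acceptable outcomes as *constrained Walrasian equilibria*. Huang, Lou and Wen [2014] compute one by an ascending mechanism, MAPR, which draws lots when an over-demanded item reaches its ceiling. They show that MAPR is strategyproof for two buyers but can be manipulated in general. This raises a broader question: *which ways of rationing are compatible with both equilibrium and truthful reporting?*

One way is known. Andersson and Svensson [2014; 2016] take priority orders over the buyers as given and prove that the minimal-price equilibrium respecting them is strategyproof on almost all profiles. The definition of constrained Walrasian equilibrium, however, does not mention priorities. A seller could let the rationing depend on the bids, or let buyers trade their rights to buy.

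The two extreme cases point in opposite directions. Without ceilings, the minimum-price Walrasian mechanism is essentially the only choice [Holmström, 1979; Morimoto and Serizawa, 2015]. With completely fixed prices there are many choices, including deferred acceptance [Gale and Shapley, 1962], top trading cycles [Shapley and Scarf, 1974] and hierarchical exchange [Pápai, 2000]. Characterizations that derive priorities in the fixed-price setting use further axioms, such as monotonicity in preferences or in the population [Kojima and Manea, 2010; Ehlers and Klaus, 2016]. Andersson, Ehlers and Svensson [2020] obtain a minimum-price characterization for house exchange, where ownership is given. We know of no result that derives priorities from strategyproofness and equilibrium alone.

In this paper we prove such a result. The underlying reason is that a refused buyer bids for something else. Every rationing decision can therefore move another price, and a buyer who influences the decision can exploit that movement.

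The contributions are as follows. They concern deterministic mechanisms, at least three items, price intervals of positive length, and real values above the lower price bounds.

- Every strategyproof equilibrium mechanism agrees with a unique priority auction on all generic profiles at which that auction leaves two prices below their ceilings. If two items have no ceiling, or if buyers do not outnumber items, they agree on all generic profiles (Theorem 3). This is a converse to the theorem of Andersson and Svensson.
- If buyers do not outnumber items, arbitrarily narrow price intervals already exclude top trading cycles and leave only deferred acceptance (Corollary 1).
- With at least three buyers and one finite ceiling, every strategyproof equilibrium mechanism sometimes selects a Pareto-dominated equilibrium (Corollary 2).

Section 2 gives the model. Sections 3 and 4 develop the priority auction. Section 5 reduces any disagreement with that auction to a contest between two buyers. Section 6 proves the characterization and its consequences.

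## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of buyers, a set $X$ of $m$ items, and a dummy option $o\notin X$ with value and price $0$. An *allocation* $\pi:N\to X\cup\{o\}$ gives each item to at most one buyer.

We measure values and prices from the lower price bounds. The price of $x$ is then a real number with $0\le p_x\le c_x$, where $c_x$ is its *ceiling*. Buyer $i$ has payoff $v_i(x)-p_x$ from $x$. We assume
$$0<c_x\le\infty\qquad\text{and}\qquad v_i\in(0,\infty)^X .$$
Unlike Huang et al., we do not restrict values or prices to integers. An item is *slack* if $p_x<c_x$.

A pair $(p,\pi)$ is an *equilibrium* if unsold items have price $0$, all payoffs are nonnegative, and no buyer strictly prefers a slack item, at its price, to her own outcome. This is a constrained Walrasian equilibrium: the rationing system forbids each buyer the items that she strictly prefers.

A *mechanism* $\varphi$ selects an equilibrium for every profile $v$. It is *strategyproof* if no buyer can raise her true payoff by changing her own report.

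A profile is *regular* if no signed sum of a nonempty set of its entries $v_i(x)$ equals a difference of two numbers, possibly equal, from $\{0\}\cup\{c_x:c_x<\infty\}$. This excludes finitely many hyperplanes, and it is what "generic" means in this paper.

**Example 1.** Let the items $a,b,d$ have ceilings $1,4,4$. Let $v_1=(2,2,\varepsilon)$, $v_2=(5,\varepsilon,\varepsilon)$ and $v_3=(5,3,\varepsilon)$, with $\varepsilon$ small. Giving $a,b,d$ to buyers $1,3,2$ is an equilibrium at prices $(1,1,0)$. They can also go to buyers $2,3,1$, but then $b$ must cost at least $2-\varepsilon$. The rationing of $a$ thus changes what buyer 3 pays for $b$.

## 3 Cutoffs and Demand Graphs

In this section and the next, values may be arbitrary real numbers.

A *priority structure* $\succ$ consists of a linear order $\succ_x$ on $N$ for each item with a finite ceiling. A *cutoff* for $x$ is a pair $q_x=(p_x,A_x)$, where $A_x$ is the set of *admitted* buyers. If $x$ is slack, then $A_x=N$. Otherwise $A_x$ is an initial segment of $\succ_x$. Cutoffs for $x$ are linearly ordered: $q_x\le q'_x$ if $p_x\le p'_x$ and $A_x\supseteq A'_x$.

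Write $q_x(i)=p_x$ if $i\in A_x$ and $q_x(i)=\infty$ otherwise, and put $q_o(i)=0$. Buyer $i$ *demands* the options that maximize $v_i(x)-q_x(i)$. A cutoff vector $q$ is *feasible* if some allocation $\pi$ gives everyone a demanded option. If in addition unsold items have price $0$, then $(q,\pi)$ is a *priority equilibrium*. Its prices and allocation form an equilibrium.

The *demand graph* joins each buyer to the options she demands. An *anchor* is $o$, or an item priced at $0$ or at its ceiling.

**Lemma 1.** *At a regular profile, the demand graph of any $q$ is a forest with at most one anchor in each component. Moreover:*

*(a) At most one allocation forms a priority equilibrium with $q$.*

*(b) If $\pi$ gives everyone a demanded option, there are cutoff vectors $\hat q$ arbitrarily close to $q$ at which each $i$ demands only $\pi(i)$. They have positive item prices, have the same slack items as $q$, and agree with $q$ on the other items.*

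*Proof.* Adding the indifference equations along a cycle, or along a path between two anchors, contradicts regularity.

(a) The edges used by exactly one of two such allocations form a forest. In it, buyers and positively priced items have degree $0$ or $2$. A nontrivial component would have two leaves, both anchors.

(b) Since the graph is a forest, we can choose price changes $d$ with $d_z=d_{\pi(i)}+\delta$ whenever $i$ demands $z\ne\pi(i)$. One constant is free in each component. Use it to set $d=0$ at $o$ and at ceiling-priced items, and $d=\delta$ at items priced $0$. In a component without an anchor, set $d=0$ at any item. Every small $\delta>0$ works. □

## 4 The Priority Auction

The following auction combines the price steps of Demange, Gale and Sotomayor [1986] with the rejections of deferred acceptance. Minimal priority equilibria and their strategyproofness are due to Andersson and Svensson [2014; 2016]. We include proofs of the exact statements needed later.

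**PA**

1. Set all prices to $0$, admit everyone, and mark all buyers unplaced.
2. If all buyers are placed, stop. Otherwise choose an unplaced buyer $i$.
3. Start with $B=\{i\}$ and $T=\emptyset$. Repeatedly add to $T$ a held item demanded by a member of $B$, and add its holder to $B$. This builds a tree rooted at $i$.
4. If a member of $B$ demands $o$ or an unheld item, give it to her. Let each earlier buyer on the tree path from $i$ take the next item on that path. Go to 2.
5. If all items in $T$ are slack, raise their prices equally until one reaches its ceiling or a member of $B$ demands an option outside $T$. Go to 3.
6. Let $x\in T$ be at its ceiling. Remove the lowest-priority buyer $h$ from $A_x$. If $h$ holds $x$, unplace her and let each buyer on the tree path from $i$ to $x$ take the next item. Go to 2.

**Theorem 1.** *At a regular profile, PA stops after $O(nm^2)$ steps at a priority equilibrium $(q,\pi)$. Every feasible $q'$ satisfies $q'\ge q$.*

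*Proof.* Placed buyers always hold demanded options, and a held item stays held. Only held items rise in price. Step 4 places a buyer $n$ times, and step 6 occurs at most $nm$ times. A price increase followed by neither event enlarges $T$. This proves the first assertion.

Fix a feasible $q'$, and suppose $q\le q'$ at a moment when $B$ demands only items of $T$. By Lemma 1, at most one item of $T$ is at its ceiling. Let $T_0=\{z\in T:q_z=q'_z\}$. Suppose $T_0$ is nonempty and contains that item, if there is one.

More than $|T_0|$ members of $B$ demand an item of $T_0$: the holders, and the parent of a shallowest item of $T_0$ in the tree. At $q'$ the other items of $T$ cost strictly more, so these buyers demand only items of $T_0$. This contradicts feasibility. Hence neither step 5 nor step 6 can take a cutoff past $q'$. □

By Lemma 1(a), the outcome does not depend on the choices made. Denote it by $\psi^\succ(v)$, or simply $\psi(v)$. The next lemma is a version of the rural hospitals theorem.

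**Lemma 2.** *Let $v$ be regular. If $l$ receives $o$ in some priority equilibrium $(q',\pi')$, then she receives $o$ in $\psi(v)=(q,\pi)$.*

*Proof.* Suppose $z_0=\pi(l)\ne o$. Whenever $z_{k-1}$ is an item held by some $h_k$ under $\pi'$, put $z_k=\pi(h_k)$. This path ends at an option $z_K$ priced $0$ in both equilibria.

We show by backward induction that each $z_k$ has the same price in both, admits everyone, and is connected to $z_K$ along the path in the demand graph of $q$. Assume this for $z_k$. Buyer $h_k$ weakly prefers $z_{k-1}$ at $q'$ and $z_k$ at $q\le q'$. So the two prices of $z_{k-1}$ agree and she is indifferent. By Lemma 1, $z_{k-1}$ is not an anchor, so it admits everyone.

Thus $l$ faces the same price for $z_0$ in both equilibria, and she demands both $z_0$ and $o$ at $q$. This creates a cycle or connects two anchors. □

**Theorem 2.** *Let $v$ and $(w,v_{-l})$ be regular. Suppose $l$ receives $x$ with payoff $U$ in $\psi(v)$, and an item $y$ at price $t$ in $\psi(w,v_{-l})$. Then $v_l(y)-t\le U$, with strict inequality if $y\neq x$.*

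*Proof.* We use the standard truncation argument. Suppose $U<U'<v_l(y)-t$. Subtract $U'$ from each of $l$'s item values, choosing $U'$ to preserve regularity, and let $(q^1,\pi^1)$ be the outcome of PA. If $\pi^1(l)\neq o$, then $q^1$ is feasible for $v$ and gives $l$ at least $U'$, contrary to Theorem 1. So $\pi^1(l)=o$ and $q^1_y(l)\ge v_l(y)-U'$.

Choose a report $w'$ that keeps the profile regular, has $t<w'(y)<v_l(y)-U'$, and is negative elsewhere. Then $(q^1,\pi^1)$ is a priority equilibrium for $(w',v_{-l})$, so PA gives $l$ the option $o$ by Lemma 2. But the cutoffs of $\psi(w,v_{-l})$ are also feasible for this profile and give her a positive payoff. This contradicts Theorem 1.

For strictness, we show that the allocation of $\psi(v)=(q,\pi)$ is constant near $v$. Let $v^k\to v$, and pass to a subsequence with constant allocation, constant admitted sets and convergent prices. The limit is a priority equilibrium of $v$, so its cutoffs are at least $q$. Each $\hat q$ from Lemma 1(b) is eventually feasible for $v^k$, so the limit cutoffs equal $q$. By Lemma 1(a), the allocation is $\pi$.

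Now raise $v_l(y)$ by a small $\eta>0$. Buyer $l$ still receives $x$, and at the same price by the weak inequality. That inequality then gives $v_l(y)+\eta-t\le U$. □

To extend $\psi$ to all profiles, add a fixed, distinct positive power of $\epsilon$ to each entry and let $\epsilon\downarrow0$. PA only adds, subtracts and compares. Its run is therefore the same for all small $\epsilon$ and can be carried out symbolically in polynomial time. The equilibrium conditions and incentive inequalities pass to the limit. Thus *every priority structure gives a strategyproof mechanism on all profiles*.

The last lemma of this section says that a group cannot keep all its own items at their ceilings.

**Lemma 3.** *Let $v$ be regular, and let $T\ne\emptyset$ be a set of items at their ceilings in $\psi(v)$. Some buyer holding no item of $T$ values some $z\in T$ at $c_z$ or more.*

*Proof.* Suppose not. Write $\psi(v)=(q,\pi)$ and take $\hat q$ from Lemma 1(b). Call $h$ a *rival* for $z\in T$ if she does not hold $z$ and $v_h(z)-c_z$ is at least her payoff at $\hat q$. A rival holds an item of $T$ and is not admitted to $z$.

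If $z$ had no rival, we could admit everyone and lower its price slightly, contrary to Theorem 1. So let $h(z)$ be its highest-priority rival. The map $z\mapsto\pi(h(z))$ has a cycle in $T$. For each $z$ on the cycle, extend $A_z$ down to $h(z)$ and give $z$ to her. The other newly admitted buyers are not rivals for $z$, so the new cutoffs are feasible. This again contradicts Theorem 1. □

## 5 Strategyproof Mechanisms and Critical Profiles

From now on, values are positive, $m\ge3$, and $\varphi$ is a strategyproof mechanism. New reports below are constrained only by strict inequalities. We always choose them off finitely many hyperplanes, so that the profiles we form are regular.

### Plain reports

A report $w$ is *modest* if $w(x)<c_x$ for all $x$. It is a *fan* report with *target* $a$ if
$$w(x)<c_x\quad\text{and}\quad w(x)<w(a)-c_a\qquad\text{for all }x\ne a.$$
Modest and fan reports are *plain*, and all others are *general*. We use the same words for the buyers who make these reports.

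The *ordinary* items of a plain report are those other than its target. Its *margin* on an ordinary item $x$ is
$$g_w(x)=w(x)-\max\{w(z):z\ne x\text{ ordinary}\}.$$
We write $g_i$ for $g_{v_i}$. If $x$ has no fan, a plain buyer *aims at* $x$ when her margin on $x$ exceeds every other plain buyer's value for $x$. A fan can always aim at such an item while keeping her target and making her remaining ordinary values arbitrarily small.

We use four elementary facts.

**(M)** Fix the others' reports. By strategyproofness, each item that a buyer can obtain has a single price for her. If she can obtain $y$ at price $t$, she receives it whenever $w(y)-t$ exceeds all her other values.

**(F)** Consequently, whether a fan receives her target does not depend on which fan report with that target she uses.

**(B)** In an equilibrium, if $p_x<g_i(x)$, then $i$ holds $x$ or her target. Otherwise she would strictly prefer the slack item $x$.

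**(W)** In an equilibrium, suppose a set of buyers holds only options in $Y\cup\{o\}$, nobody else holds an item of $Y$, and all items of $Y$ are slack. Adding their demand inequalities shows that their assignment maximizes their total value over $Y$. At a regular profile the maximizer is unique.

The next lemma shows how a price prevents one buyer from changing the rationing of others.

**Lemma 4.** *Let $j$ be a fan of $a$. Suppose $l\neq j$ holds an item $x\neq a$ in $\varphi(v)$, and $v_l(x)<g_j(x)$. If $w$ is modest and $g_w(x)>v_l(x)$, then $j$ receives $a$ in $\varphi(w,v_{-l})$.*

*Proof.* By (M), $l$ still receives $x$ at a price at most $v_l(x)$. Apply (B) to $j$. □

### Critical profiles

Fix any priority structure, with auction $\psi$. A regular profile is *covered* if $n\le m$ or if $\psi$ leaves at least two items slack. By Theorem 1, the latter holds whenever some feasible cutoff vector has two slack items.

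A *threshold report* for $(y,t)$, where $0\le t\le c_y$, has $t+\delta/2<w(y)<t+\delta$ and all other values below $\delta/2$. For small $\delta$ it is modest if $t<c_y$, and a fan report if $t=c_y$.

**Lemma 5.** *Let $v$ be covered. Suppose $\varphi$ and $\psi$ have the same allocation at every covered $(w,v_{-l})$ with $w$ plain. Then $l$ receives the same option at the same price in $\varphi(v)$ and $\psi(v)$.*

*Proof.* Let $\psi(v)$ have cutoffs $q$ and give $l$ the option $x$, at price $p_x$, with payoff $U$. If $x\ne o$, then $q$ remains feasible under a threshold report for $(x,p_x)$. That profile is covered and $\psi$ gives her $x$, so $\varphi$ does too. Letting $\delta\to0$ shows that she can obtain $x$ under $\varphi$ for at most $p_x$. Hence her outcome $(y,t)$ in $\varphi(v)$ satisfies $v_l(y)-t\ge U$. This also holds if $x=o$.

Suppose $(y,t)\ne(x,p_x)$. Take $\hat q$ from Lemma 1(b), so $\hat q\ge q$. If $y=x$, then $t<p_x\le\hat q_y(l)$. If $y\neq x$, then $v_l(y)-\hat q_y(l)<U$. In both cases $t<\hat q_y(l)$, and so $y\neq o$.

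Under a threshold report for $(y,t)$ with small $\delta$, she demands $o$ at $\hat q$. Thus $\hat q$ is feasible and the profile is covered. There $\varphi$ gives her $y$, so $\psi$ does too. Letting $\delta\to0$, she can obtain $y$ under $\psi$ for at most $t$. This contradicts Theorem 2. □

The *weight* of a profile is its number of fans plus twice its number of general buyers. For the rest of this section, suppose that the allocations of $\varphi$ and $\psi$ differ at some covered profile. Let $\kappa$ be the least weight of such a profile, and call those of weight $\kappa$ *critical*.

Consider any covered profile of weight at most $\kappa$. By Lemma 5, each general buyer has the same outcome under $\varphi$ and $\psi$. Call an item *closed* if it has a fan or is held by a general buyer, and *open* otherwise. The following hold under both mechanisms.

- A closed item not held by a general buyer goes to one of its fans. Otherwise a fan would strictly prefer it, so it would be sold at its ceiling, which no other plain buyer pays.
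- Open items are slack, since each is unsold or held by a buyer who values it below its ceiling.
- A plain buyer who does not hold a target of her own holds an open item or $o$.

By (W), the allocations therefore differ exactly when some item $a$ goes to one fan $i$ under $\psi$ and to another fan under $\varphi$. We then say that $i$ is *wronged at* $a$. In particular, $\kappa\ge2$.

A *variant* of $v$ is a regular profile obtained by replacing plain reports with plain reports, without making anyone a fan of a new target.

**Lemma 6.** *Let $v$ be critical, with $i$ wronged at $a$.*

*(a) The slack items of $\psi(v)$ are exactly the open items.*

*(b) Unless all non-modest buyers are fans of $a$, there is an "outsider": a general buyer holding $o$, or a fan of some $z\ne a$ who does not receive $z$ in $\psi(v)$.*

*(c) At least two items are open.*

*(d) Every variant is covered. In passing to it, the $\psi$-cutoffs of the items closed at $v$ do not rise, and the payoffs of general buyers do not fall. If the variant is critical, these cutoffs, these payoffs and the set of open items are unchanged.*

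*Proof.* Let $q$ be the cutoff vector of $\psi(v)$.

(a) Suppose a closed item $x$ is slack, with price $p_x$ and holder $l$. Since $a$ has two fans, $x\neq a$. Let $i$ switch to a fan report for $a$ with $g_i(x)>p_x$. At cutoffs at most $q$ she demands only $a$ under either report, so the outcome of $\psi$ is unchanged. By (F), $\varphi$ still does not give her $a$.

We claim that $\varphi$ now gives $x$ to $l$ at a price below $g_i(x)$, which contradicts (B). If $l$ is general, her outcomes under the two mechanisms agree, and the claim follows. Otherwise $l$ is a fan of $x$. Replace her report by a threshold report for $(x,p_x)$ with $p_x+\delta<g_i(x)$. This keeps $q$ feasible and lowers the weight. So $\varphi$, like $\psi$, gives her $x$, at a price below $g_i(x)$. By (M), her fan report gives the same outcome.

(b) Let $T$ be the set of closed items other than $a$. If $T=\emptyset$, every fan targets $a$ and every general buyer holds $o$. Otherwise, by (a), Lemma 3 applies to $T$, and the buyer it provides is an outsider.

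(c) If $n>m$, use (a). Suppose $n\le m$. If all non-modest buyers are fans of $a$, then $m-1\ge2$ items are open. Otherwise an outsider and a losing fan of $a$ hold no closed item in $\psi(v)$. All closed items are sold, so there are at most $n-2\le m-2$ of them.

(d) Starting from $q$, raise the price of each open item above all plain buyers' values for it in the variant, keeping it slack. Let general buyers keep their options, and let winning fans who remain fans keep their targets. Give everyone else $o$. These options are demanded, because closed items are at their ceilings and losing fans are not admitted to their targets.

By (c) and Theorem 1, the variant is covered, the closed cutoffs do not rise, and the open items of $v$ stay slack. General buyers held closed items or $o$, so their payoffs do not fall. A critical variant has weight $\kappa$ and hence the same fans. Then $v$ is also a variant of it, and symmetry together with (a) finishes the proof. □

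Part (d) and the minimality of $\kappa$ give a principle that we use repeatedly.

**(P)** If, in a variant, $i$ is still a fan of $a$ and $\varphi$ does not give her $a$, then the variant is critical, $i$ is still wronged, and no fan has become modest.

By (F), this applies whenever $i$, or the holder of $a$ under $\varphi$, switches to another fan report for $a$.

### Moving the modest buyers

We now move all substantial bids of modest buyers to a single item. In the next three lemmas, $v$ is critical, $i$ is wronged at $a$, and holdings refer to $\varphi$ unless stated otherwise. The move in Lemma 7 is what requires two open items.

**Lemma 7.** *Suppose $j$ holds $a$ and aims at an open item $x$, and $l\ne i$ holds $x$.*

*(a) Buyer $l$ is modest.*

*(b) Let $b\ne x$ be open, and let $\beta$ be the largest value for $b$ among plain buyers other than $i$. Let $w^*$ be modest with $g_{w^*}(b)>\beta$. If $l$ reports $w^*$, then $i$ does not receive $a$, whichever fan reports for $a$ are used by $i$ and $j$.*

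*Proof.* (a) Buyer $l$ is plain because $x$ is open. Let her switch to a modest report with margin above $v_l(x)$ on $x$. By Lemma 4, $j$ keeps $a$. By (P), $l$ was not a fan.

(b) Let $\xi$ be the largest value for $x$ among plain buyers other than $i$ and $j$. In $\varphi(v)$ the slack item $x$ costs at most $\xi$. In $\psi(v)$ the slack item $b$ costs at most $\beta$. By Lemma 6(d), in no variant does a general buyer pay more than $\xi$ for $x$ or more than $\beta$ for $b$.

Choose four reports:

- a modest $w'$ with $w'(x)>\xi$ and $\beta<w'(b)<g_{w^*}(b)$, whose other values are below both $w'(x)-\xi$ and $w'(b)-\beta$;
- a modest $w''$ with margin above $w'(x)$ on $x$;
- a fan report $u_i$ for $a$ with margin above $w'(x)$ on $x$, and with $u_i(b)<\beta$;
- a fan report $u_j$ for $a$ with margin above $w'(b)$ on $b$, and with $u_j(x)<\xi$.

We list only the reports of $l,i,j$. At $(w'',v_i,v_j)$, buyer $j$ receives $a$ by Lemma 4. Apply (F) first to $j$ and then to $i$. This shows that $i$ does not receive $a$ at $(w'',u_i,u_j)$.

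Now consider $u=(w',u_i,u_j)$. Buyer $l$ does not hold $x$ at $u$, since Lemma 4 would then give $a$ to $i$ at $(w'',u_i,u_j)$.

Suppose $l$ does not hold $b$ either. Then $p_x>\xi$, so $i$ holds $x$. Likewise $p_b>\beta$, so $j$ holds $b$. By (P), $u$ is critical and a third fan holds $a$. Let that fan aim at $b$. She keeps $a$, and the profile stays critical. By (B), either $j$ holds $b$ or its price exceeds $w'(b)$, and in the latter case only $j$ can be its buyer. So the fan $j$ holds $b$, contradicting (a).

Hence $l$ holds $b$ at $u$. By Lemma 4, $j$ receives $a$ at $(w^*,u_i,u_j)$. Apply (F) to $j$ and then to $i$ once more. □

Let $Y$ be the set of open items, and fix $b\in Y$. For a plain buyer $r$, let $f(r)$ be her most valued item in $Y\setminus\{b\}$, and define her *gap*
$$\gamma_r=v_r(f(r))-\max\{v_r(z):z\in(Y\cup\{o\})\setminus\{b,f(r)\}\}>0 .$$

To *test* an item $x\in Y\setminus\{b\}$, first let $i$ aim at $b$. Then let the buyer $j$ who now holds $a$ aim at $x$, lowering her value for $b$. Both remain fans of $a$. By (P), the profile stays critical and $i$ stays wronged.

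**Lemma 8.** *After a test of $x$, let $r\notin\{i,j\}$ be modest, or a fan who does not hold her target. If $f(r)=x$ and $\gamma_r>v_i(x)$, then $x$ is held by a modest buyer who values it at $\gamma_r$ or more.*

*Proof.* By (B) applied to $i$, buyer $r$ does not hold $b$. She holds another open item or $o$. So either she holds $x$ or $p_x\ge\gamma_r$. In both cases $x$ is held by someone who values it at $\gamma_r$ or more. That buyer is not $i$, and Lemma 7(a) applies. □

**Lemma 9.** *Suppose there are $k$ modest buyers. Let $t_0$ be the largest value for $b$ among plain buyers. Choose generic numbers $t_1,\dots,t_k$ with $t_0<t_1<\dots<t_k<c_b$. For each modest $l$ and each item $z\ne b$, choose a sufficiently small generic $e_l(z)>0$.*

*The modest buyers can be ordered $l_1,\dots,l_k$ so that $i$ remains wronged when each $l_s$ reports $t_s$ for $b$ and $e_{l_s}$ elsewhere, all other reports being unchanged.*

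*If all modest buyers have the same $f(r)=x$, and $\gamma_r>v_l(x)$ for all modest $r<l$, the order can be taken to be increasing.*

*Proof.* Take the $e_l(z)$ below all ceilings, all differences $t_s-t_{s-1}$, and all original gaps of modest buyers. Suppose $s-1$ buyers have moved, and let $r$ be the unmoved modest buyer of least index. Test $x=f(r)$, choosing $v_i(x)<\gamma_r$.

By Lemma 8, a modest buyer $l$ with $v_l(x)\ge\gamma_r$ holds $x$. She has not moved, and under the additional hypothesis she is $r$. Give her the report with $t_s$ for $b$ and $e_l$ elsewhere, whose margin on $b$ exceeds $t_{s-1}$. Restore the reports of $i$ and $j$. By Lemma 7(b) and (P), $i$ is still wronged. Put $l_s=l$ and continue. □

We call this operation *parking*, and speak of parking *below* $\eta$ if all $e_l(z)<\eta$.

A *duel* is a regular profile with two fans of the same item and all other buyers modest.

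**Lemma 10.** *Every critical profile is a duel.*

*Proof.* Let $i$ be wronged at $a$, and fix an open item $b$. Each step starts from the given profile. The open items stay the same throughout, by Lemma 6(d).

*Step 1: $a$ has only two fans.* Suppose it has more, and let $\eta$ be their smallest gap. Park below $\eta$. Let $i$ aim at $b$ with her other ordinary values below $\eta$, and let $j$ be the resulting holder of $a$. Choose a third fan $r$ of $a$, and complete the test with $x=f(r)$. Lemma 8 gives a modest buyer who values $x\neq b$ at $\eta$ or more. This is impossible after parking.

*Step 2: no fan is an outsider.* Suppose a fan $r$ of $z\ne a$ does not receive $z$ under $\psi$. Put $x=f(r)$ and park below $\gamma_r$. Test $x$, choosing $i$'s report so that $f(i)=x$ and $v_i(x)<\gamma_r$. The holder $j$ of $a$ now has $f(j)=x$ as well.

No modest buyer values $x$ at $\gamma_r$ or more, so Lemma 8 forces $r$ to hold $z$ under $\varphi$. By Lemma 6(d), $\psi$ still does not admit her to $z$. Hence another fan of $z$ is wronged at the present profile.

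Now let $z$ play the role of $a$. Park below $\min(\gamma_i,\gamma_j)$ and test $x$. Only modest buyers and fans of $z$ change their reports, so still $f(i)=f(j)=x$. At least one of $i,j$ does not hold $a$. Applying Lemma 8 to her contradicts the parking.

*Step 3: no general buyer is an outsider.* Suppose a general buyer $h$ holds $o$, and choose an open item $x\ne b$. By Steps 1 and 2, the only fan who misses her target under $\psi$ is the buyer $j$ who holds $a$ under $\varphi$. Park below $v_h(x)$, and let $j$ report a value below $v_h(x)$ for $x$. The profile stays critical.

Under $\psi$, the item $x$ is now unsold, or held by $j$ or a modest buyer. It therefore costs less than $v_h(x)$, and $h$ has a positive payoff. This contradicts Lemma 6(d).

Lemma 6(b) completes the proof. □

## 6 Priorities, Deferred Acceptance, and Efficiency

Section 5 applies to every priority structure. We first use that freedom to recover the right one from $\varphi$.

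**Lemma 11.** *Let $c_a<\infty$. The winner under $\varphi$ of a duel for $a$ depends only on the identities of the two fans. The relation "wins duels for $a$ against" is a linear order on $N$.*

*Proof.* In any equilibrium of a duel, one of the fans receives $a$ and all other items are slack. Choose a priority structure that ranks the loser under $\varphi$ above the winner at $a$. For this structure the duel is covered, has weight $2$, and wrongs the loser. So it is critical, with $Y=X\setminus\{a\}$. Hence parking preserves the winner of every duel.

Take two duels for $a$ with the same fans, and fix distinct items $b,x\ne a$. Park each duel on $b$, choosing the small values so that all modest buyers have $f(r)=x$ and $\gamma_r>e_l(x)$ for $r<l$. Park both again, this time with the same numbers $t_s$ and $e_l(z)$. By the last assertion of Lemma 9, the modest reports in the two duels now coincide. By (F), changing the fans' reports one at a time does not change the winner. So the original winners agree.

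It remains to exclude cycles of length three. Take three fans of $a$ whose values for $b$ and $x$ lie in $(\theta,2\theta)$, where $2\theta$ is below every ceiling. Let everyone else be modest, and let all remaining ordinary values be below $\theta/n$. Say $i$ receives $a$.

By (W), the other two fans $j$ and $k$ hold $b$ and $x$, in a way that does not depend on $i$'s fan report. Let $i$ aim at $k$'s item, and make $k$ modest as in Lemma 4. Then $i$ wins a duel against $j$. In the same way she wins a duel against $k$. So no triple is cyclic. □

We can now state the main result.

**Theorem 3.** *Let $m\ge3$, let $0<c_x\le\infty$ for every item, and let $\varphi$ be a deterministic strategyproof mechanism that selects an equilibrium at every profile of positive values. There is a unique priority structure $\succ$ such that*
$$\varphi(v)=\psi^\succ(v),$$
*in both allocation and prices, at every regular profile where $\psi^\succ$ leaves at least two items slack.*

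*If $n\le m$, or if two items have infinite ceilings, the equality holds at every regular profile.*

*Conversely, every priority structure arises from such a mechanism.*

*Proof.* Define $\succ$ by Lemma 11. Nobody is wronged in a duel, so by Lemma 10 there is no critical profile. The allocations therefore agree at all covered profiles. By Lemma 5, so do the prices. Under either additional hypothesis, every regular profile is covered.

Uniqueness holds because duels leave two items slack and reveal each comparison in $\succ$. The converse was shown after Theorem 2. □

Under the hypotheses of Theorem 3, and on the profiles it covers, every strategyproof mechanism is therefore computed by a polynomial-time ascending auction. The theorem also applies to a randomized mechanism that is strategyproof for each outcome of its coins. Such a mechanism amounts, on the profiles covered for each outcome, to drawing priority orders independently of the bids and then running PA.

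The first corollary concerns price intervals too narrow to change anyone's ranking of the items.

**Corollary 1.** *Under the hypotheses of Theorem 3, let $n\le m$ and let all ceilings be finite. Consider a regular profile at which each buyer's values for distinct options differ by more than $\max_x c_x$. Then $\varphi$ selects the buyer-proposing deferred acceptance allocation for $\succ$.*

*Proof.* Rankings do not depend on prices, so the allocation of $\psi^\succ$ is stable. Given any stable matching, price each sold item at its ceiling and admit buyers down to its holder. Price unsold items at $0$. These cutoffs are feasible. By Theorem 1, $\psi^\succ$ gives every buyer a weakly better option. Its allocation is thus the buyer-optimal stable matching. □

With fixed prices and $n=m\ge3$, top trading cycles from individual endowments is strategyproof and selects equilibria on strict preferences. It is not deferred acceptance for any priorities. Indeed, each owner would have to rank first at her own item. If $i\succ_a j\succ_a k$ and $i$ owns $a$, then $j$ can block a swap between $i$ and $k$ by ranking $a$ first and her own item second. So Corollary 1 excludes top trading cycles as soon as the price intervals have positive length, however small.

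**Corollary 2.** *Under the hypotheses of Theorem 3, let $n\ge3$ and let some ceiling be finite. At some profile, the outcome of $\varphi$ is Pareto dominated for the buyers by another equilibrium with the same prices.*

*Proof.* Let $c_a<\infty$, and let $1,2,3$ be the first three buyers in $\succ_a$, in that order. Fix $b\ne a$ and $0<\delta<c_b/4$. Make 2 and 3 fans of $a$. Choose a regular profile with $v_1(a)$, $v_1(b)$ and $v_3(b)$ close to $c_a+\delta$, $2\delta$ and $3\delta$, and with all unspecified values tiny. All items other than $a$ are slack, so Theorem 3 applies.

Buyer 3 is not admitted to $a$, since otherwise two fans would be. So $a$ is sold at its ceiling, and buyer 1 is admitted. Buyer 3 holds $b$, by (B) and because nobody else would pay nearly $3\delta$ for it. Buyer 1 therefore holds $a$. By Theorem 1, the price of $b$ makes buyer 1 exactly indifferent between $a$ and $b$.

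Exchanging the items of buyers 1 and 3 gives an equilibrium at the same prices. Buyer 3 gains and nobody loses. □

Finally, we show that one slack item would not suffice in Theorem 3.

**Example 2.** Let $X=\{a,z,d\}$, with only $c_d$ infinite, and let the buyers be $i,j,l,r,h$. In $\succ$, buyer $l$ is first at $z$, and $i,j$ are the first two at $a$. Let $\succ'$ exchange $i$ and $j$ at $a$. On regular profiles, use $\psi^{\succ'}$ if $l$ and $r$ are fans of $z$ and $v_h(d)>v_r(d)$. Use $\psi^\succ$ otherwise.

Buyers $i$ and $j$ cannot affect this choice. Suppose $l$ and $r$ are fans of $z$. Then $l$ receives $z$ at its ceiling in both auctions. If either auction admits both $i$ and $j$ to $a$, the two outcomes coincide by Theorem 1. Otherwise $i$ or $j$ holds $a$ in each, and whichever of $r,h$ values $d$ less receives $o$ in both.

Thus $l$ and $r$ always receive their $\psi^\succ$-outcomes. Buyer $h$ receives her $\psi^{\succ'}$-outcome if $l$ and $r$ are fans of $z$, and her $\psi^\succ$-outcome if not. The mechanism is therefore strategyproof, and it extends to all profiles by the perturbation of Section 4. It agrees with $\psi^\succ$ on duels, but differs from it on an open set of profiles at which $d$ is slack.

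Positivity of values also matters. If a buyer could reject every item, her doing so could switch the others' priorities without affecting her own outcome.

## 7 Conclusion

Constrained Walrasian equilibrium appears to give a seller wide discretion over rationing. With at least three items, price intervals of positive length and values above the lower bounds, deterministic strategyproofness reduces that discretion to one priority order for each item with a ceiling. This holds on generic profiles where the priority auction leaves two items slack, and on all generic profiles when two items have no ceiling or buyers do not outnumber items.

Two questions remain open. One is to describe the additional mechanisms, such as that of Example 2, which appear when all prices but at most one are at their ceilings. The other is to characterize the randomized mechanisms that are strategyproof only in expected profit, the notion used by Huang et al.
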